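# Overfitting in Kernel Ridgeless Regression Without Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the order of the test error of kernel ridgeless regression in fixed dimension, for the kernel itself and not for a model with independent features. Suppose the reproducing kernel Hilbert space is the Sobolev space $H^{\nu+d/2}$, so that the eigenvalues decay polynomially. Overfitting is then tempered for every $\nu>0$ when $d\ge3$. It is tempered exactly for $\nu\le1$ when $d=2$, and exactly for $\nu<3/4$ when $d=1$. In a borderline range of $\nu$ this classification uses one further condition, which invariant kernels on tori and spheres satisfy. For exponential decay on the circle, the logarithm of the test error is of order $\sqrt N$. We also obtain matching bounds on the condition number of the kernel matrix. These results prove the predicted tempered overfitting of Laplace and neural tangent kernels, and show that the same prediction fails for smoother kernels in dimensions one and two.

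## 1 Introduction

A kernel interpolant fits noisy labels exactly, and one would like to know how much of that noise reaches its predictions. Mallinar et al. (2022) call overfitting *benign*, *tempered* or *catastrophic* according as the test error vanishes, stays of constant order, or diverges with the sample size $N$. They predicted tempered overfitting for polynomial eigen-decay and catastrophic overfitting for exponential eigen-decay.

Cheng, Lucchi, Kratsios and Belius (2024a) proved this after replacing the eigenfunctions by independent sub-Gaussian variables. The eigenfunctions of a kernel are all functions of one $d$-dimensional input, so they are far from independent. Those authors identified this as the main limitation of their theorem, and asked what governs overfitting besides the spectrum.

**Contributions.** We answer this question for Sobolev kernels, and for a class of analytic kernels on the circle.

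1. We prove constant upper and lower bounds on the test error of every Sobolev kernel in dimension $d\ge3$. The best previous upper bounds we know of grow polynomially in $N$.
2. In dimensions one and two we locate the transition to catastrophic overfitting and find the rates of divergence.
3. For exponential decay on the circle, we show that the test error grows exponentially in $\sqrt N$. The lower bound in the independent model is linear in $N$.
4. We find the factor by which the condition number exceeds $\lambda_1/\lambda_N$.

**Motivation.** An i.i.d. sample contains pairs of points much closer than the typical spacing $N^{-1/d}$. Their labels carry different noise, so the interpolant must be steep between them. Independent features have no such pairs. Whether the pairs matter depends on how often they occur, which is set by the dimension, and on how far a steep slope propagates, which is set by the smoothness.

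**Organization of the Paper.** Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the theorems, Section 5 applies them to standard kernels, and Section 6 discusses their scope. Appendix A contains the proofs and Appendix B the standard tools.

## 2 Previous Work

### 2.1 (Sub-)Gaussian Design Assumption

Building on Tsigler and Bartlett (2023), Cheng et al. (2024a) showed that independent sub-Gaussian features give a test error of order $1$ under polynomial decay, and at least of order $N$ under exponential decay. They bound the condition number by $\lambda_1/\lambda_N$ in the first case and, for Gaussian features, find the order $N\lambda_1/\lambda_N$ in the second. Cheng et al. (2024b) and Misiakiewicz and Saeed (2024) transfer Gaussian predictions to dependent features, under a sufficiently strong ridge or under concentration assumptions on the features.

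### 2.2 Test Error on Ridgeless Regression

For true kernel features with $\lambda_k\asymp k^{-1-a}$, the variance bound $\tilde O(\sigma^2N^{2a})$ is available (Barzilai and Shamir, 2024; Cheng et al., 2024b, Table 1). Pagliana et al. (2020) keep the variance of Matérn interpolation bounded by tuning the bandwidth with $N$. In this paper the kernel is fixed.

### 2.3 Overfitting

Lower bounds that exclude benign overfitting in fixed dimension are due to Rakhlin and Zhai (2019), Buchholz (2022), Haas et al. (2023) and Karhadkar et al. (2026). They are of constant order and do not separate tempered from catastrophic overfitting. Our constant lower bound follows their bump-function method and is included for completeness. Joshi et al. (2024) showed that irregular spacing produces heavy-tailed errors for a different interpolant, the minimum-norm univariate ReLU network.

### 2.4 Comparison to other Results

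| | Cheng et al. (2024a) | Barzilai and Shamir (2024); Cheng et al. (2024b) | This paper |
|---|---|---|---|
| Features | independent | kernel | kernel |
| Variance, polynomial decay | order $1$ | $\tilde O(N^{2a})$ | order $1$ for $d\ge3$; transition for $d\le2$ |
| Variance, exponential decay | $\gtrsim N$ | no rate | $\exp(\Theta(\sqrt N))$ on the circle |

We borrow several tools from approximation theory. Sampling inequalities, and the replacement of a rough function by a smooth one with the same samples, come from Narcowich, Ward and Wendland (2005, 2006). Krieg and Sonnleitner (2024) showed that the average hole in a random sample, and not the largest, can govern the error. The use of Blaschke products and potentials in analytic interpolation is classical.

## 3 Setting

The input space $\mathcal X$ is a compact convex subset of $\mathbb R^d$ with nonempty interior, or a closed connected smooth Riemannian manifold of dimension $d$. We write $|x-x'|$ for distance and $B(x,r)$ for closed balls in $\mathcal X$. The inputs $x_1,\dots,x_N$ are i.i.d. from a law $\mu$ whose density is bounded above and away from zero. The norm of $L^2(\mu)$ is $\|\cdot\|$.

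The kernel $K$ has RKHS $\mathcal H$, Mercer eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ and kernel matrix $\mathbf K=[K(x_i,x_j)]$. The labels are $y_i=f^\star(x_i)+\epsilon_i$ with $f^\star\in\mathcal H$. The noise is i.i.d., centered, independent of the inputs, and has variance $\sigma^2>0$.

The *Lagrange function* $\ell_i$ is the element of $\mathcal H$ of least norm with $\ell_i(x_j)=\mathbf 1\{i=j\}$. The minimum-norm interpolant is $\hat f=\sum_iy_i\ell_i$, and $\mathbf K^{-1}=[\langle\ell_i,\ell_j\rangle_{\mathcal H}]$. The test error is
$$\mathcal R=\mathbb E_\epsilon\|\hat f-f^\star\|^2=\mathcal B+\mathcal V,\qquad \mathcal B=\Big\|f^\star-\sum_if^\star(x_i)\ell_i\Big\|^2,\qquad\mathcal V=\sigma^2\sum_i\|\ell_i\|^2 .$$

**Assumption 3.1 (Polynomial decay).** $\mathcal H=H^s(\mathcal X)$ with equivalent norms, where $s=\nu+d/2$ and $\nu>0$.

This gives $\lambda_k\asymp k^{-1-a}$ with $a=2\nu/d$. We put $\alpha=\min(\nu,1)$. We call $(d,\nu)$ *borderline* if $d=1$ and $\frac12\le\nu\le1$, or if $d=2$ and $\nu=1$. Only these cases need the next assumption.

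**Assumption 3.2 (Regularity).** $\mathcal X$ is a closed manifold, and $T\varphi=\int K(\cdot,x)\varphi(x)\,d\mathrm{vol}(x)$ is an isomorphism from $L^2$ onto $H^{2s}$.

For translation-invariant kernels on a torus and dot-product kernels on a sphere, this follows from Assumption 3.1, because $T$ is diagonal in an eigenbasis of the Laplacian.

**Assumption 3.3 (Exponential decay).** $\mathcal X=\mathbb R/2\pi\mathbb Z$, $\mu$ is uniform, and $\mathcal H$ is the space defined by a norm with $\|f\|_{\mathcal H}^2\asymp\sum_{k\in\mathbb Z}e^{2a|k|}|c_k(f)|^2$. Here $a>0$ and $c_k(f)$ are the Fourier coefficients.

This gives $\lambda_k\asymp e^{-ak}$.

We write $Y_N\asymp_{\mathbb P}t_N$ if for each $\varepsilon>0$ there is $C$ such that $\mathbb P(t_N/C\le Y_N\le Ct_N)\ge1-\varepsilon$ for all large $N$.

## 4 Main Result

We first treat the condition number, then the test error, and then compare with independent features.

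### 4.1 Condition Number

**Theorem 4.1 (Order of the Condition Number).**

1. Suppose Assumption 3.1 holds with $\nu\ne1$, and with $\nu<2$ if $d=1$. Then
$$\frac{s_{\max}(\mathbf K)}{s_{\min}(\mathbf K)}\asymp_{\mathbb P}\frac{\lambda_1}{\lambda_N}\,N^{2\min(\nu,1)/d}.$$
2. Under Assumption 3.3,
$$\log\Big(\frac{s_{\max}(\mathbf K)}{s_{\min}(\mathbf K)}\cdot\frac{\lambda_N}{\lambda_1}\Big)\asymp_{\mathbb P}\sqrt N .$$

*Proof Idea.* To separate a point from its neighbours, we multiply a bump of width $N^{-1/d}$ by affine functions that vanish at those neighbours. A neighbour at distance $\delta N^{-1/d}$ then costs a factor $\delta^{-2}$ in squared norm, however large $\nu$ is. See Sections A.2 and A.5. □

The classical bound through the separation distance (Wendland, 2005, Chapter 12) gives $s_{\min}(\mathbf K)\gtrsim N^{-4\nu/d}$, so the case $\nu<1$ is essentially known. For $\nu>1$ the theorem gives the larger order $N^{-2(\nu+1)/d}$.

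### 4.2 Classifying Overfitting Regimes

**Theorem 4.2 (Overfitting with Kernel Features).**

1. Suppose Assumption 3.1 holds, together with Assumption 3.2 if $(d,\nu)$ is borderline. Then $\mathbb E\mathcal B=O(N^{-1-a+\varepsilon})$ for every $\varepsilon>0$, and $\mathcal V\asymp_{\mathbb P}\sigma^2t_N$ with $t_N$ as follows.

| Dimension | Smoothness | $t_N$ | Overfitting |
|---|---|---|---|
| $d\ge3$ | $\nu>0$ | $1$ | tempered |
| $d=2$ | $\nu\le1$ | $1$ | tempered |
| $d=2$ | $\nu>1$ | $\log N$ | catastrophic |
| $d=1$ | $\nu<3/4$ | $1$ | tempered |
| $d=1$ | $\nu=3/4$ | $\log N$ | catastrophic |
| $d=1$ | $3/4<\nu<1$ | $N^{4\nu-3}$ | catastrophic |
| $d=1$ | $\nu=1$ | $N/\log^2N$ | catastrophic |
| $d=1$ | $1<\nu<2$ | $N$ | catastrophic |
| $d=1$ | $\nu\ge2$ | $N^{1+o(1)}$ | catastrophic |

The last row means a lower bound of order $N$ and an upper bound of order $N^{1+\varepsilon}$ for each $\varepsilon>0$, both in probability.

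In all tempered cases $\mathbb E\mathcal V\asymp\sigma^2$. In those that are not borderline, there are $c,C>0$ such that $c\sigma^2\le\mathcal V\le C\sigma^2$ with probability at least $1-CN^{-c}$.

2. Under Assumption 3.3, $\log(\mathcal R/\sigma^2)\asymp_{\mathbb P}\sqrt N$.

*Proof Idea.* Close neighbours make $\|\ell_i\|_{\mathcal H}$ large, while holes in the sample make $\|\ell_i\|/\|\ell_i\|_{\mathcal H}$ large. We control holes through the Schatten norms of the covariance operator restricted to functions that vanish on the sample. Hölder's inequality then separates the two effects, with no logarithmic loss and no need for $\ell_i$ to decay in space.

A pair at distance $\delta N^{-1/d}$ occurs with frequency $\delta^d$. It makes $N\|\ell_i\|^2$ of order $\delta^{-2}$ if $\nu>1$, and of order $\delta^{2-4\nu}$ if $d=1$ and $\frac12<\nu<1$. The rates come from summing over dyadic $\delta\gtrsim N^{-1/d}$. See Sections A.3 to A.5. □

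### 4.3 Independent versus Dependent Features

**Corollary 4.3 (One spectrum, three rates).** There are translation-invariant kernels on the tori of dimensions $1$, $2$ and $3$, with uniform inputs, identical eigenvalue sequences and uniformly bounded eigenfunctions, whose test errors are $\asymp_{\mathbb P}N$, $\asymp_{\mathbb P}\log N$ and $\asymp_{\mathbb P}1$ respectively.

*Proof.* List the pairs $\pm k\in\mathbb Z^d\setminus\{0\}$ by increasing length. Give the sine and cosine of the $j$-th pair the eigenvalue $j^{-4}$, and give the constant function the eigenvalue $1$. Since $j\asymp|k|^d$, Assumption 3.1 holds with $\nu=3d/2$. Apply Theorem 4.2. □

With independent features, this spectrum gives tempered overfitting.

## 5 Examples

We illustrate the theorems on standard kernels. No numerical experiments are reported.

**Laplace kernel.** The kernel $e^{-|x-x'|}$ has $\nu=1/2$, so it is tempered on every convex body with $d\ge2$. This proves the behaviour that Cheng et al. (2024a) observed on the unit disk.

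**Neural tangent kernel.** The NTK of a deep ReLU network on $\mathbb S^d$ has RKHS $H^{(d+1)/2}$ (Bietti and Bach, 2021; Haas et al., 2023). It is therefore tempered for every $d\ge1$. The NTK formula for which Cheng et al. (2024a) observed divergence was evaluated on the solid disk. It is smooth in the interior of the disk, so Assumption 3.1 fails there.

**Matérn kernels.** The Matérn-$3/2$ kernel has test error of order $N$ on an interval, $\log N$ on a square, and $1$ on a cube.

## 6 Discussion

### 6.1 Beyond Independent Features

Write the decay as $\lambda_k\asymp k^{-1-a}$. Under our assumptions, overfitting is tempered exactly when $d\ge3$, or $d=2$ and $a\le1$, or $d=1$ and $a<3/2$. Within this class of kernels, the dimension is the only information needed beyond the spectrum.

### 6.2 Limitations

The constants depend on $\mathcal X$, $\mu$ and $K$, and the density must be bounded away from zero. Our failure probabilities are larger than the exponentially small ones of the independent model. The borderline cases are not treated on domains with boundary. For $d=1$ and $\nu\ge2$ we find only the exponent of the test error. Theorem 4.1 omits that case and the case $\nu=1$. The exponential result is confined to the circle and does not cover the Gaussian kernel.

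### 6.3 Future Research

It would be interesting to know whether $\mathcal V$ converges in the tempered regime, and how its limit compares with the Gaussian prediction. We also do not know whether Assumption 3.2 can be removed.

# Appendix

Throughout, $N$ is large and $h=N^{-1/d}$. Constants may depend on $\mathcal X$, $\mu$, $K$ and fixed exponents. The letter $\delta$ without a subscript ranges over $1,\frac12,\frac14,\dots$. For operators, $\|\cdot\|_p$ is the Schatten norm. We write $\mathbb E[Y;S]=\mathbb E[Y\mathbf 1_S]$. Sections A.1 to A.4 use Assumption 3.1.

## A Proof

### A.1 Neighbours and holes

Let $n_i$ be the number of other sample points in $B(x_i,h)$. Their distances from $x_i$ are $h\delta_{i,1}\le\dots\le h\delta_{i,n_i}$, and we set $\delta_{i,j}=1$ for $j>n_i$. Let $v_i$ have least $\mathcal H$-norm among functions supported in $B(x_i,h/2)$ with $v_i(x_j)=\mathbf 1\{i=j\}$. Define
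$$W_i=h^{2\nu}\|v_i\|_{\mathcal H}^2,\quad D_i=(n_i+1)W_i,\quad U_i=\delta_{i,1}^{2\alpha}D_i,\quad Z_i=N\|\ell_i\|^2,\quad\Theta_i=\frac{\|\ell_i\|^2}{h^{2s}\|\ell_i\|^2_{\mathcal H}} .$$
Then
$$h^{2\nu}\|\ell_i\|_{\mathcal H}^2\le W_i,\qquad Z_i\le\Theta_iW_i,\qquad\mathcal V=\frac{\sigma^2}N\sum_iZ_i .$$
The laws of these variables do not depend on $i$. We drop the index when $i=N$, and write $z=x_N$, $X'=\{x_1,\dots,x_{N-1}\}$ and $S_\delta=\{\delta/2<\delta_1\le\delta\}$.

Near $z$ we use the coordinate $u=(x-z)/h$, or $u=\exp_z^{-1}(x)/h$ on a manifold. The neighbours become points $u_j$ with $|u_j|=\delta_j$. Since $\binom{N-1}{k}(Ch^d)^k\le C^k/k!$, nonnegative symmetric functions $F_k$ satisfy
$$\mathbb EF_n(u_1,\dots,u_n)\le\sum_{k\ge0}\frac{C^k}{k!}\int_{\{|u|\le1\}^k}F_k .\tag{1}$$
For fixed $A\ge1$ and $0\le b<d$, evaluating the right side gives
$$\mathbb E\Big[A^n\prod_{j=2}^n\delta_j^{-b};S_\delta\Big]\lesssim\delta^d .\tag{2}$$
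In particular $\mathbb P(S_\delta)\lesssim\delta^d$. Consequently, if $Y\ge0$ and $\mathbb E[Y^p;S_\delta]\lesssim\delta^d$ for some $p>d/(2\alpha)$, then
$$\mathbb P(\delta_1^{-2\alpha}Y>t)\lesssim\sum_\delta\delta^d\min\{1,(t\delta^{2\alpha})^{-p}\}\lesssim t^{-d/(2\alpha)}\qquad(t\ge1).\tag{3}$$

**Lemma A.1 (Cost of local interpolation).**

(i) We have $W\lesssim\delta_1^{-2\nu}$ and $W\le C^{n+1}\prod_{j\le n}\delta_j^{-2}$. Hence $\mathbb ED^p\lesssim1$ for $0<p<d/(2\alpha)$.

(ii) Suppose $\nu\neq1$, and $\nu<2$ if $d=1$. Then $\mathbb E[U^p;S_\delta]\lesssim\delta^d$ for some $p>d/(2\alpha)$.

(iii) If $\nu=1$, then $W\lesssim\delta_1^{-2}\log(e/\delta_2)/\log(e/\delta_1)$.

*Proof.* By scaling, $W\lesssim\|g\|^2_{H^s(\mathbb R^d)}$ for every smooth $g$ supported in $\{|u|<1/2\}$ with $g(0)=1$ and $g(u_j)=0$ for all $j$. Fix a smooth $\chi$ with such support and $\chi(0)=1$. If $n=0$, take $g=\chi$. Otherwise put
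$$\phi_j(u)=1-\langle u,u_j\rangle/|u_j|^2 .$$
This function vanishes at $u_j$, and its $C^k$-norm on the unit ball is $O(1/\delta_j)$.

(i) Take $g=\chi(\cdot/\delta_1)$ for the first bound and $g=\chi\prod_j\phi_j$ for the second. For the moments, use the first bound if $\nu\le1$ and the second if $\nu>1$, and sum (2) over $\delta$.

(ii) If $\nu<1$, then $U\lesssim n+1$ and any $p$ works.

If $d=1$ and $1<\nu<2$, the choice $g=\phi_1\chi(\cdot/\delta_2)$ gives $W\lesssim\delta_1^{-2}\delta_2^{2-2\nu}$. Apply (2) with $\frac12<p<\frac1{2\nu-2}$.

Now let $d\ge2$ and $\nu>1$. For even $j\le n$, let $\omega_j$ be the angle between $u_{j-1}$ and $u_j$. Let $w$ be the point nearest the origin on the line through them. Then
$$|w|=\frac{\delta_{j-1}\delta_j\sin\omega_j}{|u_j-u_{j-1}|}\ge\tfrac12\delta_{j-1}\sin\omega_j ,$$
and $1-\langle u,w\rangle/|w|^2$ vanishes at both points. In the product $\chi\prod_j\phi_j$, use this function in place of $\phi_{j-1}\phi_j$ whenever $\sin\omega_j>\delta_j$. This gives
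$$U\le C^{n+1}\prod_{\substack{3\le j\le n\\ j\text{ odd}}}\delta_j^{-2}\prod_{\substack{j\le n\\ j\text{ even}}}\max(\delta_j,\sin\omega_j)^{-2}.$$
Take $2p=d+\frac14$, and integrate over directions first in (1). For uniform directions $\mathbb P(\sin\omega_j<t)\lesssim t^{d-1}$. So the average of $\max(\delta_j,\sin\omega_j)^{-2p}$ is $O(\delta_j^{d-1-2p})$. Since $\delta_j^{d-1}\le(\delta_j\delta_{j+1})^{(d-1)/2}$, the resulting integrand is at most
$$C^{n+1}\prod_{j=2}^n\delta_j^{-b},\qquad b=2p-\frac{d-1}2=\frac d2+\frac34<d .$$
The computation behind (2) finishes the proof.

(iii) Let $L=1+\lfloor\log_2(\delta_2/\delta_1)\rfloor$. For $0\le l<L$ put $r_l=2^l\delta_1$ and $g_l=\phi_1\chi(\cdot/r_l)$. Each $g_l$ is admissible, and $\|g_l\|_{H^{s\pm1}}\lesssim\delta_1^{-1}r_l^{\mp1}$ because $s=1+d/2$. For $l\le l'$, the Fourier inner product therefore satisfies
$$|\langle g_l,g_{l'}\rangle_{H^s}|\le\|g_l\|_{H^{s-1}}\|g_{l'}\|_{H^{s+1}}\lesssim\delta_1^{-2}2^{l-l'} .$$
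The average of the $g_l$ gives $W\lesssim\delta_1^{-2}/L$. Finally, $\log(e/\delta_1)\lesssim L\log(e/\delta_2)$. □

We turn to holes. Let $\mathcal H_0=\{f\in\mathcal H:f|_{X'}=0\}$, and let $Q$ be the orthogonal projection onto it. Define $\Gamma$ on $\mathcal H_0$ by $\langle f,\Gamma f\rangle_{\mathcal H}=\|f\|^2$. Write its eigenvalues as $h^{2s}b_1\ge h^{2s}b_2\ge\cdots$, with an $\mathcal H$-orthonormal eigenbasis $(f_k)$. These objects are independent of $z$.

**Lemma A.2 (Spectrum of $\Gamma$).** For each $q\ge1$ there is $C$ such that $\mathbb E\sum_kb_k^q\le CN$ and $\mathbb P(\sum_kb_k^q>CN)\le C/N$.

*Proof.* For $r\in2^{\mathbb Z}$, fix a maximal subset of $\mathcal X$ whose points are more than $r$ apart. Let $Y_r$ consist of those of its points $y$ for which $B(y,r/2)$ misses $X'$. Then $X'\cup Y_r$ is $2r$-dense. Lemma B.2 and the min–max principle give
$$\#\{k:h^{2s}b_k>Cr^{2s}\}\le|Y_r| ,\qquad\text{and so}\qquad\sum_kb_k^q\lesssim\sum_r(r/h)^{2sq}|Y_r| .$$
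The balls are disjoint, so the events that they are empty are negatively correlated. Thus
$$\operatorname{Var}|Y_r|\le\mathbb E|Y_r|\lesssim N(r/h)^{-d}e^{-c(r/h)^d}.$$
As $2sq>d$, the sum over $r$ has mean $O(N)$ and, by Minkowski's inequality, standard deviation $O(\sqrt N)$. Apply Chebyshev's inequality. □

The next lemma uses the notation of Lemma B.1. The symbol $\mathbb E_z$ means integration over $z$ with $X'$ fixed.

**Lemma A.3 (Values near the sample).** Let $\gamma$ be admissible for $t$. If $f\in H^t$ vanishes on $X'$, then
$$\mathbb E_z\Big[\frac{f(z)^2}{n+1};S_\delta\Big]\lesssim\delta^{d+2\gamma}\big(\|f\|^2+h^{2t}\|f\|_{H^t}^2\big).$$

*Proof.* On $S_\delta$ we have $|f(z)|\le\delta^\gamma|f|_{z,h}$. By Lemma B.1 and a covering argument, it suffices to show that the measure $m=\delta^{-d}(n+1)^{-1}\mathbf 1_{S_\delta}\,\mu$ satisfies $m(B(x,h/4))\lesssim h^d$ for all $x$.

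This is clear for $\delta=1$. For $\delta\le\frac12$, let $k=|X'\cap B(x,3h/4)|$. Every $z\in B(x,h/4)$ has $n\ge k$. If $S_\delta$ also holds, then $z$ is within $\delta h$ of one of these $k$ points. Hence $m(B(x,h/4))\lesssim\delta^{-d}(k+1)^{-1}k(\delta h)^d\le h^d$. □

Put $k_z=QK(z,\cdot)$. It represents evaluation at $z$ on $\mathcal H_0$, so
$$\ell=k_z/\|k_z\|_{\mathcal H}^2=\|\ell\|_{\mathcal H}^2\,k_z .\tag{4}$$

**Lemma A.4 (Moments of $\Theta$).** If $\nu>1$ and $q\ge1$, then $\mathbb E[\Theta^q/U;S_\delta]\lesssim\delta^d$.

*Proof.* By (4), the numbers $\pi_k=\|\ell\|_{\mathcal H}^2f_k(z)^2$ sum to one, and $\Theta=\sum_k\pi_kb_k$. Jensen's inequality gives
$$\Theta^q\le Wh^{-2\nu}\sum_kb_k^qf_k(z)^2 .$$
Divide by $U=(n+1)\delta_1^2W$ and apply Lemma A.3 with $t=s$ and $\gamma=1$. By Lemma A.2,
$$\mathbb E[\Theta^q/U;S_\delta]\lesssim\delta^dh^{2s-2\nu}\,\mathbb E\sum_kb_k^q(b_k+1)\lesssim\delta^d.\qquad\square$$

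Call an index $i$ *$\delta$-paired* if $n_i=1$ and $\delta/2<\delta_{i,1}\le\delta$.

**Lemma A.5 (Close pairs).** Let $A\ge1$. With probability at least $1-C/A$, for every $\delta$ with $N\delta^d\ge A$ there are at least $cN\delta^d$ indices that are $\delta$-paired.

*Proof.* Let $M_\delta$ be their number. Away from the boundary, the relevant annulus has measure $\gtrsim\delta^d/N$. The other points avoid $B(x_i,h)$ with probability at least $(1-C/N)^N$. Hence $\mathbb EM_\delta\gtrsim N\delta^d$.

A set of diameter $h$ contains at most two paired points. Deleting $x_j$ only affects points in $B(x_j,h)$, so it changes $M_\delta$ by $O(1)$. There is no change unless $B(x_j,2h)$ contains two sample points within $\delta h$ of each other, which has probability $O(\delta^d)$. Lemma B.4 gives $\operatorname{Var}M_\delta\lesssim N\delta^d$. Apply Chebyshev's inequality and sum over $\delta$. □

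### A.2 Condition number

Let $\mathbf M=[\langle v_i,v_j\rangle_{\mathcal H}]$. The function $\sum_ic_i\ell_i$ is the least-norm interpolant of the values $c_i$, and $\sum_ic_iv_i$ is another interpolant. With Lemma B.3, this gives
$$\mathbf K^{-1}\preceq\mathbf M\preceq Ch^{-2\nu}\operatorname{diag}(D_i).\tag{5}$$

*Proof of Theorem 4.1(1).* The constant function $1$ lies in $\mathcal H$, so
$$N/\|1\|_{\mathcal H}^2\le s_{\max}(\mathbf K)\le\operatorname{tr}\mathbf K\lesssim N.\tag{6}$$
Since $\lambda_1/\lambda_N\asymp Nh^{-2\nu}$, we must show that $\|\mathbf K^{-1}\|_{\rm op}\asymp_{\mathbb P}h^{-2\nu}N^{2\alpha/d}$.

Lemma A.1(ii) and (3) give $\mathbb P(D>t)\lesssim t^{-d/(2\alpha)}$. A union bound and (5) prove the upper bound.

For the lower bound, choose $\delta$ with $A\le N\delta^d<2^dA$. With probability $1-O(1/A)$ some index $i$ is $\delta$-paired, and $\ell_i$ drops from $1$ to $0$ within distance $\delta h$.

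If $\nu<1$, the embedding $H^s\subset C^\nu$ gives $\|\ell_i\|_{\mathcal H}^2\gtrsim(\delta h)^{-2\nu}$.

If $\nu>1$, then (11) below, with $r=h$ and $\gamma=1$, gives
$$\delta^{-2}\lesssim(\Theta_i+1)\,h^{2\nu}\|\ell_i\|_{\mathcal H}^2 .$$
Paired indices have $U_i\lesssim1$ by Lemma A.1(i). By Lemma A.4 with $q=1$, the probability that some $\delta$-paired index has $\Theta_i>A^2$ is $O(N\delta^d/A^2)=O(1/A)$.

In both cases $\|\mathbf K^{-1}\|_{\rm op}\ge\|\ell_i\|_{\mathcal H}^2\ge c(A)h^{-2\nu}N^{2\alpha/d}$ with probability $1-O(1/A)$. □

### A.3 Test Error

**Proposition A.6 (Deterministic variance bound).** If $p,q>1$ and $1/p+1/q=1$, then
$$\frac{\mathcal V}{\sigma^2}\lesssim\Big(\frac1N\sum_iD_i^p\Big)^{1/p}\Big(1+\frac1N\sum_kb_k^q\Big)^{1/q}.$$

*Proof.* The function $v_i$ vanishes on a $2h$-dense set. Lemma B.2 gives $\|v_i\|^2\lesssim h^{2s}\|v_i\|_{\mathcal H}^2\le D_i/N$.

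Next, $v_i-\ell_i$ is the orthogonal projection of $v_i$ onto the functions that vanish at all $N$ points. These form a subspace of $\mathcal H_0$. Let $\tilde\Gamma$ be the compression of $\Gamma$ to this subspace, extended by zero. Hölder's inequality for Schatten norms and (5) give
$$\sum_i\|v_i-\ell_i\|^2=\operatorname{tr}\Big(\tilde\Gamma\sum_iv_i\otimes v_i\Big)\le\|\Gamma\|_q\|\mathbf M\|_p\lesssim\frac1N\Big(\sum_kb_k^q\Big)^{1/q}\Big(\sum_iD_i^p\Big)^{1/p}.$$
Combine the two bounds using $\|\ell_i\|^2\le2\|v_i\|^2+2\|v_i-\ell_i\|^2$. □

*Proof of Theorem 4.2(1) outside the borderline cases.* Steps 1 and 2 hold for every $(d,\nu)$.

**Step 1: bias.** The noiseless residual lies in $\mathcal H_0$ and has norm at most $\|f^\star\|_{\mathcal H}$. So $\mathcal B\le h^{2s}b_1\|f^\star\|_{\mathcal H}^2$. Here $h^{2s}=N^{-1-a}$, and Lemma A.2 gives $\mathbb Eb_1\lesssim N^{1/q}$ for every $q\ge1$.

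**Step 2: constant lower bound.** Apply (11) to $\ell$ at $z$ with $r=\kappa\delta_1h$, and use $W\lesssim\delta_1^{-2\nu}$. This gives
$$\kappa^d\delta_1^d\lesssim Z+\kappa^{2s}\delta_1^d .$$
For a small fixed $\kappa$ we obtain $Z\gtrsim\delta_1^d$. By (2), $\mathbb E\delta_1^d\gtrsim1$, and by Lemma B.4, $\operatorname{Var}\sum_i\delta_{i,1}^d\lesssim N$. Hence $\mathcal V\ge c\sigma^2$ with probability $1-O(1/N)$.

**Step 3: upper bound when $d>2\alpha$.** These are exactly the tempered cases that are not borderline. Choose $p>1$ and $\varepsilon>0$ with $p(1+\varepsilon)<d/(2\alpha)$. Proposition A.6, Hölder's inequality and Lemmata A.1(i) and A.2 give $\mathbb E\mathcal V\lesssim\sigma^2$.

For the probability bound, put $L=N^{1/4}$. The sum $\sum_i\min(D_i^p,L)$ has mean $O(N)$ and, by Lemma B.4, variance $O(N^{3/2})$. The remainder $\sum_i(D_i^p-L)_+$ has mean $O(NL^{-\varepsilon})$. Thus $\sum_iD_i^p\le CN$ with probability $1-O(N^{-c})$. Lemma A.2 and Proposition A.6 then give $\mathcal V\le C\sigma^2$ with probability $1-O(N^{-c})$.

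**Step 4: upper bounds when $\nu>1$ and $d\le2$.** Suppose first that $d=2$ or $\nu<2$. Take $p>d/2$ from Lemma A.1(ii), and define $p_0$ by
$$\frac1{p_0}=\frac1q+\frac{1+1/q}p ,$$
with $q$ so large that $p_0>d/2$. The weighted AM–GM inequality gives $(\Theta U)^{p_0}\le\Theta^q/U+U^p$. Hence $\mathbb E[(\Theta U)^{p_0};S_\delta]\lesssim\delta^d$ by Lemmata A.1(ii) and A.4.

Since $Z\le\delta_1^{-2}\Theta U$, (3) yields $\mathbb P(Z>t)\lesssim t^{-d/2}$. With probability $1-O(A^{-d/2})$, all $Z_i$ are therefore at most $AN^{2/d}$. For fixed $A$, the mean of $\min(Z,AN^{2/d})$ is $O(\log N)$ if $d=2$ and $O(N)$ if $d=1$. Markov's inequality gives the upper bounds.

If $d=1$ and $\nu\ge2$, then $\mathbb E(\sum_iD_i)^r\le N\,\mathbb ED^r\lesssim N$ for all $r<\frac12$. So $\sum_iD_i=O_{\mathbb P}(N^{2+\varepsilon})$ for each $\varepsilon>0$. Proposition A.6 with large $q$ gives $\mathcal V/\sigma^2=O_{\mathbb P}(N^{1+2\varepsilon})$.

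**Step 5: lower bounds when $\nu>1$.** Let $i$ be $\delta$-paired with $\delta\le\kappa$. Then $W_i\lesssim\delta^{-2}$, and (11) with $r=\kappa h$ and $\gamma=1$ gives
$$\kappa^{d+2}\delta^{-2}\lesssim Z_i+\kappa^{2s}\delta^{-2}.$$
As $2s>d+2$, a small fixed $\kappa$ gives $Z_i\gtrsim\delta^{-2}$. On the event of Lemma A.5,
$$\mathcal V\gtrsim\sigma^2\sum_{(A/N)^{1/d}\le\delta\le\kappa}\delta^{d-2}.$$
The sum has order $\log N$ if $d=2$, and order $N/A$ if $d=1$. □

### A.4 Borderline smoothness

Let $(d,\nu)$ be borderline and suppose Assumption 3.2 holds. Here we must use that $k_z$ is smoother than a general element of $\mathcal H$. Put $\Phi=h^{-d-4\nu}\|k_z\|^2$. By (4),
$$Z=\Phi\,\big(h^{2\nu}\|\ell\|_{\mathcal H}^2\big)^2\le\Phi W^2.\tag{7}$$
Set $\gamma=1$ if $\nu>\frac12$, and $\gamma=\frac34$ if $\nu=\frac12$. Choose $\theta$ and $p$ with
$$0<\theta<d/2,\qquad\nu+\theta>\gamma,\qquad2<p<d/\theta .$$
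Then $\gamma$ is admissible for $s+\theta$. Also $t:=s-\theta$ exceeds $d/2$, because $\nu\ge d/2$.

**Lemma A.7 (Interpolating rougher functions).** Let $E:H^t\to L^2(\mu)$ send $g$ to $g$ minus its minimum-norm interpolant on $X'$. Then $\mathbb E\|E\|_p^p\lesssim Nh^{tp}$.

*Proof.* Fix $\varepsilon>0$ with $p(\theta+\varepsilon)<d$. Let $0<\eta\le1$ and $r=\eta h$. Let $X''$ be the set of points of $X'$ that have another point of $X'$ within distance $r$. Then $\mathbb E|X''|\lesssim N\eta^d$.

Let $g_r$ be the projection of $g$ onto the Laplace eigenfunctions of frequency at most $1/r$. Define, linearly in $g$,
$$\tilde g=g_r+\sum_{x\in X'\setminus X''}(g-g_r)(x)\,\chi_x ,$$
where $\chi_x$ is the bump $\chi$ rescaled to $B(x,r/2)$. Lemma B.1 gives
$$r^d\sum_{x\in X'\setminus X''}(g-g_r)(x)^2\lesssim\|g-g_r\|^2+r^{2t}\|g-g_r\|_{H^t}^2\lesssim r^{2t}\|g\|_{H^t}^2 .$$
The bumps have disjoint supports. With Lemma B.3, we get
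$$\|g-\tilde g\|\lesssim r^t\|g\|_{H^t},\qquad\|\tilde g\|_{\mathcal H}\lesssim r^{-\theta}\|g\|_{H^t}.$$

Impose two sets of linear conditions on $g$: that $g-g_r$ vanishes on $X''$, and that $Q\tilde g\perp f_k$ whenever $b_k>\eta^{-2\varepsilon}$. By Lemma A.2 with large $q$, the expected number of conditions is $O(N\eta^d)$. Under them $\tilde g=g$ on $X'$, so $Eg=g-\tilde g+Q\tilde g$. It follows that $\|Eg\|\lesssim h^t\eta^{-\theta-\varepsilon}\|g\|_{H^t}$. The singular values of $E$ thus satisfy
$$\mathbb E\,\#\{k:s_k(E)>Ch^t\eta^{-\theta-\varepsilon}\}\lesssim N\eta^d .$$
Integrating this tail shows that the first $2N$ singular values contribute $O(Nh^{tp})$ to $\mathbb E\|E\|_p^p$.

Finally, $E$ differs from the embedding $H^t\subset L^2$ by an operator of rank less than $N$. So $s_{N+k}(E)\lesssim k^{-t/d}$. Since $tp>d$, the remaining singular values also contribute $O(Nh^{tp})$. □

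**Lemma A.8.** $\mathbb E[\Phi\log^2(e/\delta_2);S_\delta]\lesssim\delta^{d+2\gamma}$.

*Proof.* Define $P:L^2(\mu)\to\mathcal H_0$ by $\langle P\varphi,g\rangle_{\mathcal H}=\int\varphi\,Qg\,d\mu$ for $g\in\mathcal H$. Then $(P\varphi)(z)=\int\varphi k_z\,d\mu$. As an operator on $L^2(\mu)$, $P$ is positive and has the same nonzero eigenvalues as $\Gamma$.

The operator $T$ extends to the Riesz map $H^{-s}\to\mathcal H$, and it maps $L^2$ boundedly to $H^{2s}$. By interpolation it maps $H^{-t}$ boundedly to $H^{s+\theta}$. Now $P\varphi$ is the image under $T$ of the functional $g\mapsto\int\varphi\,Eg\,d\mu$. Hence
$$\|P\varphi\|_{H^{s+\theta}}\lesssim\|E^*\varphi\|_{H^t}.$$

Give $H^{s+\theta}$ the squared norm $\|f\|^2+h^{2(s+\theta)}\|f\|^2_{H^{s+\theta}}$, and regard $P$ as a map into this space. Then $\|P\|_p\lesssim\|\Gamma\|_p+h^{s+\theta}\|E\|_p$. Write its singular values as $h^{2s}\tau_k$. Lemmata A.2 and A.7 give $\mathbb E\sum_k\tau_k^p\lesssim N$.

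The corresponding left singular vectors $e_k$ are orthonormal and vanish on $X'$. Computing the norm of the functional $\varphi\mapsto(P\varphi)(z)$ gives
$$\Phi=h^d\sum_k\tau_k^2e_k(z)^2 .$$
On $S_\delta$, Bessel's inequality and (11) give $h^d\sum_ke_k(z)^2\lesssim\delta^{2\gamma}$. By Jensen's inequality,
$$(\delta^{-2\gamma}\Phi)^{p/2}\lesssim\delta^{-2\gamma}h^d\sum_k\tau_k^pe_k(z)^2 .$$
Applying Lemma A.3 to each $e_k$ yields
$$\mathbb E\big[(\delta^{-2\gamma}\Phi)^{p/2}/(n+1);S_\delta\big]\lesssim\delta^d .$$
By (2), every power of $(n+1)\log(e/\delta_2)$ has integral $O(\delta^d)$ over $S_\delta$. Since $p/2>1$, Hölder's inequality completes the proof. □

*Proof of Theorem 4.2(1) in the borderline cases.* By (7) and Lemmata A.1 and A.8,
$$\mathbb E[Z;S_\delta]\lesssim\begin{cases}\delta^{d+2\gamma-4\nu},&\nu<1,\\ \delta^{d-2}/\log^2(e/\delta),&\nu=1.\end{cases}\tag{8}$$
This is summable over all $\delta$ if $d=2$, or if $d=1$ and $\nu<\frac34$. With Step 2 above, this settles the tempered cases.

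Let $d=1$ and $\frac34\le\nu\le1$. With probability $1-O(1/A)$, all $\delta_{i,1}$ exceed $1/(AN)$. Sum (8) over $\delta\ge1/(AN)$ and apply Markov's inequality. This gives the upper bounds $\log N$, $N^{4\nu-3}$ and $N/\log^2N$.

For the lower bounds, consider a $\delta$-paired index, which we may take to be $N$. Let $f$ equal $\delta_1\phi_1\chi$ in the coordinate $u$. Then $f\in\mathcal H_0$, $f(z)=\delta_1$ and $\|f\|_{H^{2s}}\lesssim h^{1/2-2s}$. By Assumption 3.2,
$$\delta_1=\langle f,k_z\rangle_{\mathcal H}=\int(T^{-1}f)\,k_z\,d\mathrm{vol}\lesssim h^{1/2-2s}\|k_z\| ,$$
which says that $\Phi\gtrsim\delta^2$.

If $\nu<1$, the embedding $H^s\subset C^\nu$ gives $h^{2\nu}\|\ell\|_{\mathcal H}^2\gtrsim\delta^{-2\nu}$. By (7), $Z\gtrsim\delta^{2-4\nu}$.

If $\nu=1$, Cauchy–Schwarz applied to the Fourier series gives $|g(x)-g(x')|^2\lesssim r^2\log(1/r)\|g\|^2_{H^{3/2}}$ for small $r=|x-x'|$. Taking $g=\ell$ and using (7) gives $Z\gtrsim\delta^{-2}/\log^2(N/\delta)$.

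Summing over the paired indices supplied by Lemma A.5 gives the matching lower bounds. □

### A.5 Exponential decay

*Proof of Theorems 4.1(2) and 4.2(2).* Under Assumption 3.3, $\mathcal H$ is the Hardy space of $2\pi$-periodic holomorphic functions on $|\operatorname{Im}w|<a$ that are real on the real axis. Its norm is equivalent to the $L^2$-norm $\|\cdot\|_\partial$ of the boundary values over one period.

**Step 1: factorization.** Define
$$\beta(w)=\tanh\frac{\pi w}{4a}\prod_{k\ge1}\tanh\frac{\pi(2\pi k-w)}{4a}\tanh\frac{\pi(2\pi k+w)}{4a}.$$
This function is holomorphic on the closed strip and has modulus one on its boundary. Its zeros there are simple and form the set $2\pi\mathbb Z$, and $\beta(w+2\pi)=-\beta(w)$.

The mean of $\log|\beta|$ at height $y$ vanishes at $y=\pm a$, and its second derivative in $y$ is the unit point mass at $0$. So this mean equals $(|y|-a)/2$. Hence $\xi=\log|\beta|+a/2$ has mean zero on the circle. Put
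$$B_i(w)=\prod_{j\ne i}\beta(w-x_j),\qquad L_i(x)=\sum_{j\ne i}\xi(x-x_j).$$
We can write $\ell_i=g_iB_i/B_i(x_i)$, where $g_i$ is a periodic or antiperiodic Hardy function with $g_i(x_i)=1$. Compare $\ell_i$ with the interpolant in which $g_i$ is replaced by $1$ or by $\cos((w-x_i)/2)$, according to parity. Minimality gives $\|g_i\|_\partial\lesssim1$.

On $|\operatorname{Im}w|\le a/2$ we have $|g_i|\lesssim\|g_i\|_\partial$. So $|g_i|\le C$ there, and $\|g_i\|_\partial\asymp1$. Therefore
$$\|\ell_i\|_{\mathcal H}^2\asymp e^{aN-2L_i(x_i)},\qquad|\ell_i(x)|=|g_i(x)|\,e^{L_i(x)-L_i(x_i)}.\tag{9}$$

The function $F=\log(C/|g_i|)$ is nonnegative and superharmonic on the cylinder $|\operatorname{Im}w|<a/2$. We claim that $\int F\,d\mu\lesssim F(x_i)=\log C$. Use the Riesz decomposition of $F$. For the harmonic part, the claim is Harnack's inequality. For the potential part, the Green function $G$ of this cylinder satisfies
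$$\int G(x,w)\,d\mu(x)=\tfrac12\big(\tfrac a2-|\operatorname{Im}w|\big)\lesssim G(x_i,w),$$
by the minimum principle on each half of the cylinder. This proves the claim, so $\int\log|g_i|\,d\mu\ge-C$. Jensen's inequality and (9) now give
$$-2L_i(x_i)-C\le\log\|\ell_i\|^2\le2\sup_xL_i(x)-2L_i(x_i)+C.\tag{10}$$

**Step 2: the fluctuations are at most of order $\sqrt N$.** Let $\xi_N=\max(\xi,-4\log N)$ and $\tilde L(x)=\sum_{j\le N}\xi_N(x-x_j)$. We always have $L_i\le\tilde L+4\log N$. With probability tending to one all gaps exceed $N^{-3}$, and then $L_i(x_i)=\tilde L(x_i)+4\log N$ for all $i$. We show that $\sup|\tilde L|=O_{\mathbb P}(\sqrt N)$.

First, $\mathbb E\tilde L(0)^2\lesssim N$. Next let $|x-x'|=r$. The only singularity of $\xi$ is logarithmic, so $\xi_N(x-x_j)-\xi_N(x'-x_j)$ has second and fourth moments $O(r)$. It has mean zero by translation invariance. Hence
$$\mathbb E|\tilde L(x)-\tilde L(x')|^4\lesssim N^2r^2+Nr\lesssim N^2r^2\qquad(r\gtrsim1/N).$$
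The largest increment on the dyadic grid of level $k$ thus has $L^4$-norm $O(2^{-k/4}\sqrt N)$. Summing over levels bounds $\tilde L$ by $O_{\mathbb P}(\sqrt N)$ on a grid of mesh about $1/N$.

With probability tending to one, each arc of length $1/N$ contains $O(\log N)$ sample points. Since $|\xi_N|\lesssim\log N$ and $|\xi'(x)|\lesssim1/|x|$, the oscillation of $\tilde L$ between adjacent grid points is then $O(\log^2N)$.

**Step 3: they are at least of order $\sqrt N$.** Fix $k$ and condition on $x_1,\dots,x_k$. By the central limit theorem, $N^{-1/2}(L_i(x_i))_{i\le k}$ converges in law to $(\mathbb G(x_i))_{i\le k}$. Here $\mathbb G$ is the convolution of $\xi$ with white noise, independent of the $x_i$.

Almost surely $\mathbb G$ is nonzero and has integral zero, so it is negative on a set of positive measure. Given $\varepsilon>0$, we can therefore choose $k$ and $c>0$ such that $\min_{i\le k}\mathbb G(x_i)<-c$ with probability greater than $1-\varepsilon$. Together with Step 2, this shows
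$$\max_i\big(-L_i(x_i)\big)\asymp_{\mathbb P}\sqrt N .$$

**Step 4: conclusion.** By (10), $\log(\mathcal V/\sigma^2)\asymp_{\mathbb P}\sqrt N$. Since $\mathcal B\lesssim\|f^\star\|_{\mathcal H}^2$, Theorem 4.2(2) follows. Theorem 4.1(2) follows from (6), (9), the relation $\lambda_N\asymp e^{-aN}$ and
$$\max_i\|\ell_i\|^2_{\mathcal H}\le\|\mathbf K^{-1}\|_{\rm op}\le N\max_i\|\ell_i\|_{\mathcal H}^2.\qquad\square$$

## B Technical Lemmata

These facts are standard, and we record the forms used above. We use the Sobolev–Slobodeckij norm, defined through a finite atlas on a manifold. Its square is a sum of integrals of squared derivatives and, for fractional order, double integrals of their squared weighted differences.

For $t>d/2$, call $\gamma$ *admissible for $t$* if $0<\gamma\le1$ and $\gamma<t-d/2$. Put
$$|f|_{x,r}=\sup_{B(x,r)}|f|+r^\gamma\sup_{y\ne y'\in B(x,r)}\frac{|f(y)-f(y')|}{|y-y'|^\gamma}.$$

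**Lemma B.1 (Local Sobolev embedding).** Let $\gamma$ be admissible for $t$, and let $r\le r_0(\mathcal X)$. If a measure $m$ satisfies $m(B(x,r))\le Ar^d$ for all $x$, then
$$\int|f|_{x,r}^2\,dm(x)\lesssim A\big(\|f\|^2+r^{2t}\|f\|_{H^t}^2\big).$$
In particular, for every $x$,
$$r^d|f|_{x,r}^2\lesssim\|f\|^2+r^{2t}\|f\|_{H^t}^2.\tag{11}$$

*Proof.* Rescale $B=B(x,r)$ by $1/r$, using normal coordinates on a manifold. The result is a convex set of diameter at most $2$ that contains a ball of fixed radius. The embedding $H^t\subset C^{0,\gamma}$ holds uniformly on such sets. Scaling back gives
$$r^d|f|^2_{x,r}\lesssim\|f\|_{L^2(B)}^2+r^{2t}\|f\|^2_{H^t(B)} .$$
Integrate against $m$ and use Fubini's theorem. For (11), take a point mass of weight $r^d$. □

**Lemma B.2 (Sampling inequality; cf. Narcowich et al., 2005).** If $f\in H^s$ vanishes on a $2r$-dense subset of $\mathcal X$, then $\|f\|\lesssim r^s\|f\|_{H^s}$.

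*Proof.* For $L\ge2$ we have $|f(x)|\le(2/L)^\gamma|f|_{x,Lr}$. Lemma B.1 with $m=\mu$ gives
$$\|f\|^2\le CL^{-2\gamma}\big(\|f\|^2+(Lr)^{2s}\|f\|_{H^s}^2\big).$$
Fix $L$ large and absorb the first term. If $Lr>r_0$, the claim is trivial. □

**Lemma B.3 (Overlapping supports).** Let $g_i\in H^s$ be supported in $B(z_i,r/2)$, and let $m_i=\#\{j:|z_j-z_i|\le r\}$. Then $\|\sum_ig_i\|^2_{H^s}\lesssim\sum_im_i\|g_i\|_{H^s}^2$.

*Proof.* For any point, the sum of $1/m_i$ over the balls containing it is at most $1$. For any two points, the sum over the balls containing either is at most $2$. Apply Cauchy–Schwarz with these weights inside each integral of the norm. □

**Lemma B.4 (Efron–Stein; Boucheron et al., 2013, Theorem 3.1).** Let $G$ be a square-integrable function of independent variables $x_1,\dots,x_N$, and let $G_j$ be any function of the variables other than $x_j$. Then
$$\operatorname{Var}G\le\sum_j\mathbb E(G-G_j)^2 .$$

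In particular, suppose $F_i\in[0,L]$ depends only on $x_i$ and the sample points in $B(x_i,h)$. Deleting $x_j$ changes $\sum_iF_i$ by at most $L(n_j+1)$, so $\operatorname{Var}\sum_iF_i\lesssim NL^2$.
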